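# Minimax Rates for Resilient Constrained Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resilient constrained learning relaxes statistical requirements at a price set by a relaxation cost. Its known generalization guarantee charges each of the $m$ constraints for the full complexity $d$ of the model, so it needs $N\gg d$ samples per constraint. We show that independently sampled constraints share this charge: the $\ell_1$ norm of the Lagrange multipliers can be replaced by their $\ell_2$ norm. What remains is a bias that makes the usual empirical dual problem suboptimal. We introduce a debiased problem, with guarantees for both its value and its deterministic solution. For costs proportional to $\|u\|_p^p$, $p>1$, the worst-case excess risk due to the constraints is of order $\sqrt{d/(mN)}+(N\log(e+m/d))^{-p/2}+N^{-p}$, against $\sqrt{d/N}$ in the earlier guarantee. We prove that no learner improves on this rate by more than a constant factor.

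## 1 Introduction

Learning systems often face many requirements at once, such as one per client in federated learning or one per subgroup in fair learning. Their levels are hard to set by hand. Hounie, Ribeiro, and Chamon [1] therefore proposed to learn a relaxation $u_i$ of each constraint together with the predictor, at a cost $h(u)$. Their main theorem bounds the distance between the value of this *resilient* problem and that of its empirical dual. The statistical part of the bound is $(1+\Delta)\xi$, where $\xi$ is the uniform convergence rate of a single risk and $\Delta$ is an $\ell_1$ norm of optimal multipliers.

Bounds of this form come from constrained learning theory [2]. Later work has studied the feasibility of primal iterates [3], augmented Lagrangians [4], and growing classes that remove the approximation error [5]. The closest recent result treats resilience with pointwise constraints, and again multiplies a uniform convergence rate by a bound on the multipliers [6, Thm. 3.3]. To our knowledge, the best achievable accuracy for the resilient problem has not been determined.

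Our first contribution concerns the estimator of [1].

**(C1)** We determine the worst-case statistical error of the empirical dual. Model complexity multiplies only the $\ell_2$ norm of the multipliers, which saves a factor of up to $\sqrt m$ (Section 3.2).

This error contains a bias that does not shrink as constraints are added. The next two contributions show how much of it can be removed.

**(C2)** We give a debiased problem and bound the error of its value and of its solution (Theorem 1).

**(C3)** We prove a lower bound for all learners, which shows that this solution is minimax optimal for power costs (Theorem 2 and Corollary 1).

For $h(u)=\frac1m\|u\|_p^p$, the worst-case errors due to the constraints compare as follows.

| Result | Error |
|---|---|
| Empirical dual, bound of [1, Thm. 1] | $\sqrt{d/N}$ |
| Empirical dual, exact order | $\sqrt{d/(mN)}+N^{-\min(p,2)/2}$ |
| Debiased problem | $\sqrt{d/(mN)}+(N\log(e+m/d))^{-p/2}+N^{-p}$ |

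These gains use more structure than [1] does. The constraints have independent samples, complexity is measured by covering numbers, and debiasing requires a separable cost.

## 2 Learning with Relaxed Constraints

Let $\mathcal D_0,\dots,\mathcal D_m$ be distributions of pairs $(x,y)$ and let $\ell_0,\dots,\ell_m$ be losses with values in $[-1,1]$. Write $R_i(\phi)=\mathbb E_{\mathcal D_i}[\ell_i(\phi(x),y)]$ and $R=(R_1,\dots,R_m)$. The parametrized class $\{f_\theta:\theta\in\Theta\}$ lies in a convex class $\mathcal F$, and we abbreviate $R_i(f_\theta)$ to $R_i(\theta)$.

The cost $h:\mathbb R_+^m\to\mathbb R_+$ is convex, differentiable and increasing, with $h(0)=0$. The resilient problem is
$$
\mathsf P^\star=\min_{\phi\in\mathcal F,\ u\succeq0}\ R_0(\phi)+h(u)\quad\text{subject to}\quad R(\phi)\preceq u. \tag{P-RES}
$$
The cheapest feasible relaxation is the positive part $R(\phi)_+$ (see also [6]). Hence (P-RES) minimizes
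$$
J(\phi)=R_0(\phi)+H(R(\phi)),\qquad H(z)=h(z_+).
$$
As in [1], we suppose that a minimizer $\phi^\star$ exists, and we set $u^\star=R(\phi^\star)_+$.

We observe $N_0$ samples from $\mathcal D_0$ and $N$ samples from each other $\mathcal D_i$, all independent. They define empirical risks $\hat R_i$ and the empirical dual problem
$$
\hat{\mathsf D}^\star=\sup_{\lambda\succeq0}\ \inf_{\theta\in\Theta,\ u\succeq0}\ \hat R_0(\theta)+h(u)+\lambda^\top(\hat R(\theta)-u).
$$

**Assumption 1.** The losses are $M$-Lipschitz. For every $\phi\in\mathcal F$, some $\theta$ satisfies $\mathbb E_{\mathcal D_i}|\phi(x)-f_\theta(x)|\le\nu$ for all $i$.

**Assumption 2.** Some $\lambda^\star\succeq0$ satisfies $\mathsf P^\star=\inf_{\phi\in\mathcal F,\,u\succeq0}\{R_0(\phi)+h(u)+\lambda^{\star\top}(R(\phi)-u)\}$.

**Assumption 3.** There is $d\ge1$ such that, for each $\eta\in(0,1]$, the class of functions $(i,x,y)\mapsto\ell_i(f_\theta(x),y)$ contains an $\eta$-net in the supremum norm of size at most $(e/\eta)^d$.

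Assumption 1 is taken from [1]. Assumption 2 is the strong duality on which the proof in [1] rests. It holds when the perturbation function $P(u)=\inf\{R_0(\phi):R(\phi)\preceq u\}$ is convex on $\mathbb R^m$, since we may then take $\lambda^\star\in\partial H(u^\star)\cap-\partial P(u^\star)$. Assumption 3 holds for Lipschitz parametrizations on bounded sets, with $d$ of the order of the number of parameters times the logarithm of the Lipschitz constant. It gives $\xi$ of order $\sqrt{d/N}$.

Put $\bar u=u^\star+M\nu\mathbf 1$. Assumption 1 provides $\theta^\dagger$ with $R_0(\theta^\dagger)\le R_0(\phi^\star)+M\nu$ and $R(\theta^\dagger)\preceq\bar u$. Therefore
$$
J(\theta^\dagger)-\mathsf P^\star\le\mathcal A:=h(\bar u)-h(u^\star)+M\nu. \tag{1}
$$
In this notation, [1, Thm. 1] reads $|\hat{\mathsf D}^\star-\mathsf P^\star|\le\mathcal A+(1+\Delta)\xi$.

## 3 Debiased Resilient Learning

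Our sharpest results concern separable costs.

**Assumption 4.** We have $H(z)=\frac\alpha m\sum_i\psi_i(z_i)$, where $\alpha>0$ and each $\psi_i$ is convex and vanishes on $(-\infty,0]$. For some $s>1$ and $k=\lceil s\rceil-1$, the functions $\psi_i,\psi_i',\dots,\psi_i^{(k)}$ are bounded by $L$ on $[-2,2]$, and $\psi_i^{(k)}$ is $(s-k)$-Hölder there with constant $L$.

The power cost $\psi_i(z)=z_+^p$ qualifies with $s=p$. This includes the quadratic cost used in the experiments of [1]. Throughout, $r=\min(s,2)$, and $C,c>0$ denote constants that depend only on $s$ and $L$.

### 3.1 Stability of the Resilient Equilibrium

The marginal cost at a nearly optimal predictor is close to $\lambda^\star$. To quantify this, define
$$
B(\phi)=H(R(\phi))-H(u^\star)-\lambda^{\star\top}(R(\phi)-u^\star).
$$

**Proposition 1.** *Under Assumptions 2 and 4, $\lambda^\star=\nabla H(u^\star)$, and every $\phi\in\mathcal F$ satisfies*
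$$
0\le B(\phi)\le J(\phi)-\mathsf P^\star,\qquad \|\nabla H(R(\phi))-\lambda^\star\|_2\le\frac{C\alpha}{\sqrt m}\Big(\frac{B(\phi)}\alpha\Big)^{1-1/r}.
$$

See Appendix C.1 for the proof. For the quadratic cost, this gives $\frac\alpha m\|R(\phi)_+-u^\star\|_2^2\le C(J(\phi)-\mathsf P^\star)$. An excess risk bound thus also controls the relaxations that a predictor actually needs.

### 3.2 The Empirical Dual

**Proposition 2.** *Under Assumptions 1–3, let $t\ge1$ and $\zeta=\sqrt{2(t+\log m)/N}$. With probability at least $1-Ce^{-t}$,*
$$
-C\sqrt{\tfrac{d+t}{N_0}}-C\|\lambda^\star\|_2\sqrt{\tfrac{d+t}N}\ \le\ \hat{\mathsf D}^\star-\mathsf P^\star\ \le\ \mathcal A+\sqrt{\tfrac{2t}{N_0}}+h(\bar u+\zeta\mathbf 1)-h(\bar u),
$$
*where $C$ is absolute. If Assumption 4 also holds, then with probability at least $1-Ce^{-t}$,*
$$
|\hat{\mathsf D}^\star-\mathsf P^\star|\le2\mathcal A+Ct\Big[\sqrt{d/N_0}+\|\lambda^\star\|_2\sqrt{d/N}+\alpha N^{-r/2}\Big]. \tag{2}
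$$

The proof is in Appendix C.2. The first bound holds for every cost and does not involve the random empirical multipliers. The last term of (2) arises because a convex cost is evaluated at noisy risks. Theorem 2 shows that the empirical dual cannot avoid it.

### 3.3 Debiased Formulation

For $v\in\mathbb R^N$, let $E_k(v)$ be the average of the products of $k$ distinct coordinates of $v$, with $E_0=1$. For a polynomial $q(z)=\sum_kc_kz^k$ of degree at most $N$, let
$$
U_N[q](v)=\sum_kc_kE_k(v).
$$
If the coordinates of $v$ are independent with mean $\mu$, then $\mathbb E\,U_N[q](v)=q(\mu)$.

Suppose that $d\le mN$, and define
$$
\kappa=\frac{mN}d,\qquad \rho=\frac dm\log(e\kappa),\qquad K=\log(e+1/\rho).
$$
Let $W$ be the largest power of two not exceeding $\min\{N,\sqrt{N(1+K/84)}\}$.

**Definition 1 (Debiased resilient problem).** Let $q_i$ be the best uniform approximation of $\psi_i$ on $[-2,2]$ by polynomials of degree at most $W$. Let $v_i(\theta)\in[-1,1]^N$ list the losses of $f_\theta$ on the $i$-th sample. Define
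$$
\hat J(\theta)=\hat R_0(\theta)+\frac\alpha m\sum_{i=1}^mU_N[q_i](v_i(\theta)),\qquad \hat{\mathsf P}^\star=\inf_{\theta\in\Theta}\hat J(\theta).
$$

### 3.4 Relation to Classical Estimation Tasks

**Weighted and nested risks.** The $\ell_2$ dependence for a fixed weighted sum of risks is known from agnostic federated learning [7]. Plug-in bias is well understood in conditional stochastic optimization [8], where it has been reduced by extrapolation [9].

**Non-smooth functionals.** Unbiased estimation of polynomial approximants, and lower bounds by moment matching, are due to [10, 11]. The statistic $U_N[q]$ is the estimator of Zhou, Li, and Zhang [12] applied to a polynomial. These works estimate a functional of one mean vector. We need an estimate that is uniform over a hypothesis class and whose leading error is governed by $\lambda^\star$.

**Populations of parameters.** The two resolutions $(N\log m)^{-1/2}$ and $1/N$ appear in learning the biases of $m$ coins [13, 14]. Bounds on Bernstein coefficients related to our Lemma 1 appear in [14, 15].

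## 4 Debiased Resilient Learning Algorithm

Let $v_{-n}$ denote $v$ without its $n$-th coordinate. Direct differentiation gives
$$
\partial_nU_N[q](v)=\tfrac1NU_{N-1}[q'](v_{-n}). \tag{3}
$$
For differentiable losses, gradient descent on $\hat J$ therefore weights each sample by a leave-one-out estimate of the marginal cost.

> **Algorithm 1.** Repeat:
> 1. Set $\lambda_{i,n}=\frac\alpha mU_{N-1}[q_i'](v_{i,-n}(\theta))$ for all $i,n$.
> 2. Move $\theta$ along $-\nabla\hat R_0(\theta)-\frac1N\sum_{i,n}\lambda_{i,n}\nabla v_{i,n}(\theta)$.

We do not claim that this iteration finds a global minimizer. The optimization error appears explicitly in our main result, which is proved in Appendix A.

**Theorem 1.** *Let Assumptions 1–4 hold with $d\le mN$, and define*
$$
\mathcal E=\sqrt{\frac d{N_0}}+\|\lambda^\star\|_2\sqrt{\frac dN}+\alpha\Big[\frac1{(NK)^{s/2}}+\frac1{N^s}+\frac{\rho^{1/2}+\rho^{r/2}}{N^{r/2}}\Big].
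$$
*For every $t\ge1$, with probability at least $1-Ce^{-td}$,*
$$
|\hat{\mathsf P}^\star-\mathsf P^\star|\le2\mathcal A+Ct\,\mathcal E,
$$
$$
J(\theta)-\mathsf P^\star\le2\mathcal A+Ct\,\mathcal E+\tfrac32\big(\hat J(\theta)-\hat{\mathsf P}^\star\big)\quad\text{for all }\theta\in\Theta.
$$
*If $\|\lambda^\star\|_2$ is replaced by $\alpha/\sqrt m$, Assumption 2 can be dropped. In that case, Assumptions 3 and 4 alone give $\sup_\theta|\hat J(\theta)-J(\theta)|\le Ct\,\mathcal E$ with the same probability.*

To assess optimality, fix $h(u)=\frac\alpha m\|u\|_p^p$ with $p>1$. Let $\mathcal P_\tau$ be the set of problems that satisfy Assumptions 1–3 with $\nu=0$ and $M=2$, have a convex perturbation function, and obey $\|\lambda^\star\|_2\le\tau\alpha/\sqrt m$. By Proposition 1, the last condition is vacuous for $\tau=p$. Learners know everything except the distributions. Define
$$
\mathcal R=\sqrt{\frac d{N_0}}+\alpha\Big[\tau\sqrt{\frac d{mN}}+\frac1{(N\log(e+m/d))^{p/2}}+\frac1{N^p}\Big].
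$$

**Theorem 2.** *Let $20\le d\le\min(N_0,mN)$ and $(\max\{1,d/m\}/N)^{(p-1)/2}\le\tau\le p$.*

*(i) Every learned predictor $\hat\phi$, even one outside $\mathcal F$, satisfies $\sup_{\mathcal P_\tau}\mathbb E[J(\hat\phi)-\mathsf P^\star]\ge c\mathcal R$.*

*(ii) Every estimator $\hat V$ satisfies $\sup_{\mathcal P_\tau}\mathbb E|\hat V-\mathsf P^\star|\ge c\mathcal R'$, where $\mathcal R'$ is $\mathcal R$ with $\log(e+m)$ in place of $\log(e+m/d)$.*

*(iii) The empirical dual satisfies $\sup_{\mathcal P_p}\mathbb E|\hat{\mathsf D}^\star-\mathsf P^\star|\ge c\alpha N^{-\min(p,2)/2}$.*

The proof is in Appendix B. By (ii) and (iii), the bound (2) is tight on $\mathcal P_p$. The empirical dual is therefore suboptimal when $m$ and $N_0$ are large. The debiased problem closes the gap (Appendix C.3).

**Corollary 1.** *In the setting of Theorem 2, suppose that either*

*(a) $\tau=p$, or*

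*(b) $m\ge d\log^2(eN)$ and, in case $p>2$, $\tau\ge\sqrt{\log(eN)/N}$.*

*Then the minimax excess risk over $\mathcal P_\tau$ lies between $c\mathcal R$ and $C\mathcal R$, and minimizing $\hat J$ attains this order. If also $d\le\sqrt m$, the same holds for estimating $\mathsf P^\star$.*

## 5 Heterogeneous Federated Learning

Consider $m$ clients with $N$ samples each and a loss with values in $[0,1/2]$. Let $\bar R=\frac1m\sum_iR_i$ and fix a tolerance $\gamma\in[0,1/2]$. The resilient federated problem of [1] minimizes
$$
\bar R(\theta)+\frac\alpha m\sum_i\big(R_i(\theta)-\bar R(\theta)-\gamma\big)_+^2.
$$

Here the constraints are coupled through $\bar R$. To decouple them, treat an offset $\beta\in[0,1]$ as an extra parameter. If the original losses satisfy Assumption 3 with $3d\le mN$, then the losses $\ell(f_\theta(x),y)-\beta$ satisfy it with $3d$. The last statement of Theorem 1, with zero objective, estimates $\frac\alpha m\sum_i(R_i(\theta)-\beta)_+^2$ uniformly in $(\theta,\beta)$.

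This quantity is $2\alpha$-Lipschitz in $\beta$. We may therefore substitute $\beta=\gamma+\frac1m\sum_i\hat R_i(\theta)$, whose error is controlled by Lemma 3 with $a=\mathbf 1/m$. After the simplifications of Appendix C.3, the objective is estimated uniformly in $\theta$ with expected error
$$
O\Big((1+\alpha)\sqrt{\frac d{mN}}+\frac\alpha{N\log(e+m/d)}+\frac\alpha{N^2}\Big).
$$
For $\alpha=1$ and $m\ge d/\epsilon^2$ clients, accuracy $\epsilon$ needs only $O(1/(\epsilon\log(1/\epsilon)))$ samples per client. The bound in [1] calls for order $d/\epsilon^2$.

## 6 Conclusion

This paper determined the minimax excess risk of resilient learning with power costs. Independent constraints share the complexity of the model, and debiasing reduces the remaining error to its optimal order. Optimal rates for linear and non-separable costs remain open. So does the exact logarithmic factor for estimating the value when $d>\sqrt m$.

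## Appendix A. Proof of Theorem 1

Write $\varepsilon_i(\theta)=\hat R_i(\theta)-R_i(\theta)$ and $\varepsilon=(\varepsilon_1,\dots,\varepsilon_m)$. Suppressing $\theta$, we decompose
$$
\hat J-J=\varepsilon_0+\lambda^{\star\top}\varepsilon+X+Z, \tag{4}
$$
where
$$
X=(\nabla H(R)-\lambda^\star)^\top\varepsilon,\qquad Z=\frac\alpha m\sum_i\Big[U_N[q_i](v_i)-\psi_i(R_i)-\psi_i'(R_i)\varepsilon_i\Big].
$$
We first bound the debiasing correction for every sample. We then control the first two terms of (4) by chaining and the last two on a net.

### A.1 Bounding the debiasing correction

Let $\|\cdot\|$ be the supremum norm on $[-1,1]$, and let $\bar v$ be the average of the coordinates of $v$. We use three classical facts [16], in which $q$ has degree at most $w$ and $w\ge1$.

- *Jackson's theorem.* Under Assumption 4, the best approximation of $\psi_i$ on $[-2,2]$ of degree at most $w$ has error at most $Cw^{-s}$.
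- *Bernstein's derivative inequality.* For $l\le3$, $\sup_{[-3/2,3/2]}|q^{(l)}|\le Cw^l\sup_{[-2,2]}|q|$.
- *Bernstein's growth inequality.* For real $a,b$, $|q(\cos(a+\mathrm ib))|\le e^{w|b|}\|q\|$.

We also use the following identity for real $a,b,x$, which is checked by expanding both sides:
$$
|\cos(a+\mathrm ib)-x|^2=(\cos a-x\cosh b)^2+(1-x^2)\sinh^2b. \tag{5}
$$

**Lemma 1.** *Let $q$ have degree at most $w\le N$ and let $v\in[-1,1]^N$. Then*
$$
|U_N[q](v)|\le\sqrt2\,e^{21w^2/N}\|q\|.
$$
*If $w\le\sqrt N$, then also $|U_N[q](v)-q(\bar v)|\le C\|q''\|/N$.*

*Proof.* Put $x=\bar v$ and $\sigma^2=1-x^2$. If $\sigma=0$ or $w=0$, then $U_N[q](v)=q(x)$ and both claims hold, so assume otherwise.

A symmetric function that is affine in each coordinate is a combination of $E_0,\dots,E_N$. It is thus determined by its values on multiples of $\mathbf 1$. Comparing these values for fixed $x$ gives
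$$
U_N[q](v)=\sum_{k\le w}\frac{q^{(k)}(x)}{k!}E_k(v-x\mathbf 1). \tag{6}
$$

The numbers $v_n-x$ sum to zero, and their squares sum to at most $N\sigma^2$. Applying $1+a\le e^a$ to each squared modulus gives, for complex $z$,
$$
\Big|\prod_n(1+z(v_n-x))\Big|\le e^{N\sigma^2|z|^2/2}.
$$
The coefficient of $z^k$ in this product is $\binom NkE_k(v-x\mathbf 1)$. Cauchy's estimate on $|z|^2=k/(N\sigma^2)$ and the inequality $\binom Nk\ge(N/k)^k$ yield a bound of a known type (cf. [17]):
$$
|E_k(v-x\mathbf 1)|\le(ek\sigma^2/N)^{k/2}. \tag{7}
$$

Every complex $z$ can be written as $\cos(a+\mathrm ib)$, and (5) gives $|b|\le|z-x|/\sigma$. Hence $|q(z)|\le e^{w|z-x|/\sigma}\|q\|$. Cauchy's estimate on $|z-x|=k\sigma/w$ gives
$$
|q^{(k)}(x)|/k!\le\big(ew/(k\sigma)\big)^k\|q\|. \tag{8}
$$
Powers with exponent zero are read as $1$.

The factors $\sigma$ cancel between (7) and (8). With $A=e^3w^2/N\le21w^2/N$, Cauchy–Schwarz gives
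$$
|U_N[q](v)|\le\|q\|\sum_k\frac{A^{k/2}}{\sqrt{k!}}\le\|q\|\Big(\sum_k2^{-k}\Big)^{1/2}\Big(\sum_k\frac{(2A)^k}{k!}\Big)^{1/2}=\sqrt2\,e^A\|q\|.
$$

For the second claim, the term $k=0$ of (6) is $q(x)$ and the term $k=1$ vanishes. Apply (8) to $q''$ and use $w^2\le N$. The term $k=j+2$ is then at most
$$
\frac{\|q''\|}N\,(e/j)^j\,(e(j+2))^{j/2+1}
$$
in absolute value. These bounds are summable over $j\ge0$. ∎

**Lemma 2.** *For all $i$ and $v\in[-1,1]^N$,*
$$
|U_N[q_i](v)-\psi_i(\bar v)|\le\Omega:=C\big(N^{-r/2}+N^{-s/2}\rho^{-1/4}\big).
$$
*Moreover, $U_N[q_i]$ is $C\kappa^{1/4}$-Lipschitz on $[-1,1]^N$ for the maximum norm.*

*Proof.* For $w$ a power of two, let $Q_w$ be the best approximation of $\psi_i$ on $[-2,2]$ of degree at most $w$, so that $q_i=Q_W$. By Jackson's theorem, $|Q_{2w}-Q_w|\le Cw^{-s}$ on $[-2,2]$. Telescoping and the derivative inequality give
$$
|Q_w'|\le C,\qquad |Q_w'''|\le Cw^{3-r}\qquad\text{on }[-3/2,3/2].
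$$

Let $a=1/(2w)$ and $|x|\le1$. Since $\psi_i'$ is $(r-1)$-Hölder, the second difference of $\psi_i$ at $x$ with step $a$ is $O(w^{-r})$. By Jackson's theorem, so is that of $Q_w$. Taylor's formula then gives
$$
|Q_w''(x)|\le Ca^{-2}w^{-r}+Caw^{3-r}\le Cw^{2-r}.
$$

Now let $w\le W$ be the largest power of two not exceeding $\sqrt N$. The second part of Lemma 1 gives $|U_N[Q_w](v)-\psi_i(\bar v)|\le CN^{-r/2}$. The first part gives $|U_N[Q_W-Q_w](v)|\le CN^{-s/2}e^{21W^2/N}$. By the choice of $W$,
$$
e^{21W^2/N}\le e^{21}(e+1/\rho)^{1/4},
$$
which proves the first claim.

Finally, apply Lemma 1 to (3), using $(W-1)^2/(N-1)\le W^2/N$; the case $N=1$ is immediate. Each partial derivative is at most $Ce^{21W^2/N}/N$ in absolute value. Since $1/\rho\le\kappa$, the second claim follows. ∎

### A.2 Bounding the linear error

**Lemma 3.** *Under Assumption 3, fix $a\in\mathbb R^m$ and $t\geq0$. With probability at least $1-2e^{-t}$,*
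$$
\sup_\theta|a^\top\varepsilon(\theta)|\le C\|a\|_2\sqrt{(d+t)/N}.
$$
*Likewise, $\sup_\theta|\varepsilon_0(\theta)|\le C\sqrt{(d+t)/N_0}$ with probability at least $1-2e^{-t}$.*

*Proof.* Adjoin the zero function to the loss class. By Hoeffding's inequality, $\sqrt N\,a^\top\varepsilon/\|a\|_2$ has sub-Gaussian increments in the supremum distance. Dudley's inequality [18, Thm. 8.1.6] bounds the oscillation of such a process, with probability $1-2e^{-t}$, by a constant times its entropy integral plus $\sqrt t$ times the diameter. Here the integral is at most $C\sqrt d$ and the diameter is at most $2$. The same argument applies to $\varepsilon_0$. ∎

### A.3 Bounding the remainder

Fix $\theta$ and $y>0$. The $\varepsilon_i$ are independent and satisfy $\mathbb Ee^{a\varepsilon_i}\le e^{a^2/(2N)}$, which implies $\mathbb Ee^{N\varepsilon_i^2/4}\le\sqrt2$. For $y\ge1$, Jensen's and Markov's inequalities therefore give, with probability at least $1-e^{-my}$,
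$$
\frac1m\sum_i|\varepsilon_i|^r\le\big(\|\varepsilon\|_2^2/m\big)^{r/2}\le(8y/N)^{r/2}. \tag{9}
$$

**The term $Z$.** Its $i$-th summand has mean $q_i(R_i)-\psi_i(R_i)=O(W^{-s})$. Split this summand as
$$
\big[U_N[q_i](v_i)-\psi_i(\hat R_i)\big]+\big[\psi_i(\hat R_i)-\psi_i(R_i)-\psi_i'(R_i)\varepsilon_i\big].
$$
The first bracket is bounded by $\Omega$. By Hoeffding's inequality, its average over $i$ is within $\Omega\sqrt{2y}$ of its mean with probability at least $1-2e^{-my}$.

The second bracket lies in $[0,C|\varepsilon_i|^r]$. Since $|\varepsilon_i|^r\le N^{-r/2}(1+N\varepsilon_i^2)$, its sub-exponential norm is at most $CN^{-r/2}$. For $y\le1$, Bernstein's concentration inequality bounds the deviation of its average by $CN^{-r/2}\sqrt y$, with the same probability. For $y\ge1$, we use (9) instead. Altogether, with probability at least $1-4e^{-my}$,
$$
|Z|\le C\alpha\big[W^{-s}+\Omega\sqrt y+N^{-r/2}(y^{1/2}+y^{r/2})\big]. \tag{10}
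$$

**The term $X$.** Hoeffding's inequality, Proposition 1 and Young's inequality give, with probability at least $1-2e^{-my}$,
$$
|X|\le C\alpha(B/\alpha)^{1-1/r}\sqrt{y/N}\le\tfrac13B+C\alpha(y/N)^{r/2}. \tag{11}
$$

**Uniformity.** Take a net of radius $\eta=\kappa^{-2/(r-1)}$. The logarithm of its size is at most $C_0m\rho$ for a constant $C_0$. Choose $y=(C_0+t)\rho$. Since $m\rho\ge d$, both (10) and (11) hold on the whole net with probability at least $1-6e^{-td}$.

Passing from $\theta$ to a nearest net point changes $R_i$ and $\varepsilon_i$ by at most $2\eta$, and $\psi_i'(R_i)$ by at most $C\eta^{r-1}$. By Lemma 2, it changes $U_N[q_i](v_i)$ by at most $C\kappa^{1/4}\eta$. Thus $X$, $Z$ and $B$ change by at most $C\alpha/\kappa\le C\alpha(\rho/N)^{r/2}$.

**Conclusion.** We have $W^{-s}\le C((NK)^{-s/2}+N^{-s})$. Separating the cases $\rho\ge1$ and $\rho<1$ shows that $\rho^{1/4}\le\rho^{1/2}+CK^{-s/2}$, so $\alpha\Omega\sqrt\rho\le C\mathcal E$. Combining these estimates with (4), Lemma 3 at level $td$, and Proposition 1, we obtain
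$$
|\hat J(\theta)-J(\theta)|\le\tfrac13\big(J(\theta)-\mathsf P^\star\big)+Ct\,\mathcal E\qquad\text{for all }\theta. \tag{12}
$$

Since $J\ge\mathsf P^\star$, this gives $\hat{\mathsf P}^\star\ge\mathsf P^\star-Ct\mathcal E$. Evaluating (12) at $\theta^\dagger$ and using (1) gives $\hat{\mathsf P}^\star\le\mathsf P^\star+\frac43\mathcal A+Ct\mathcal E$. Then (12) yields
$$
\tfrac23\big(J(\theta)-\mathsf P^\star\big)\le\hat J(\theta)-\hat{\mathsf P}^\star+\tfrac43\mathcal A+Ct\,\mathcal E,
$$
which is the second bound of the theorem.

Without Assumption 2, write $\hat J-J=\varepsilon_0+\nabla H(R)^\top\varepsilon+Z$. The bounds on $\varepsilon_0$ and $Z$ are unchanged. The functions $L^{-1}\psi_i'(R_i(\theta))\ell_i(f_\theta(x),y)$ are bounded by $1$, and they satisfy Assumption 3 with $Cd$ because $\psi_i'$ is Hölder. Lemma 3 for this class, with $a=(L\alpha/m)\mathbf 1$, bounds the middle term uniformly by $C\alpha\sqrt{td/(mN)}$. ∎

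## Appendix B. Proof of Theorem 2

It suffices to obtain each term of the lower bound from a separate family of problems. The reductions to testing follow the methods of Le Cam and Assouad [19].

### B.1 The complexity terms

Let $S=\lfloor e^{d/2}\rfloor$. The feature space is a single point, predictors are constants $\theta\in[1,2S+1]$, and labels range over the finite set $\{\pm1\}^S$. Consider the $2$-Lipschitz loss
$$
\ell(\theta,y)=1-\sum_{j=1}^S(1-|\theta-2j|)_+(1-y_j).
$$
Its class has $\eta$-nets of size $S\lceil1/\eta\rceil\le(e/\eta)^d$.

Under hypothesis $0$, the coordinates of $y$ are independent with mean $\mu\in(0,1/2]$. Under hypothesis $j$, the mean of $y_j$ is lowered to $\mu-\delta$. We use this model in two ways, with $n$ the number of informative samples.

- **Objective.** Take $\ell_0=\ell$, all other losses zero, $n=N_0$, $\mu=1/2$ and $\delta=\frac14\sqrt{d/n}$. Set $\Gamma=\delta$.
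- **Constraints.** Take $\ell_0=0$, all other losses equal to $\ell$, $n=mN$, $\mu=\frac12(\tau/p)^{1/(p-1)}$ and $\delta=\frac14p^{-1/(p-1)}\sqrt{d/n}$. The condition on $\tau$ gives $\delta\le\mu/2$. Set $\Gamma=\alpha(\mu^p-(\mu-\delta)^p)\ge c\alpha\tau\sqrt{d/n}$.

Distributions attached to zero losses do not depend on the hypothesis. In every instance, one predictor minimizes all risks at once, so the perturbation function is convex. The multiplier is zero in the first case, and $\|\lambda^\star\|_2\le\alpha p\mu^{p-1}/\sqrt m$ in the second. All instances thus lie in $\mathcal P_\tau$.

Under hypothesis $j$, the value $\mathsf P^\star$ is smaller by $\Gamma$ than under hypothesis $0$. Moreover, every prediction outside $(2j-1,2j+1)$ has excess risk at least $\Gamma$.

Let $\mathbb P_j$ be the law of the data and $\Lambda_j=d\mathbb P_j/d\mathbb P_0$. Under $\mathbb P_0$ the $\Lambda_j$ are independent, and
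$$
\mathbb E_0\Lambda_j^2=\Big(1+\frac{\delta^2}{1-\mu^2}\Big)^n\le e^{d/4}\le S/100.
$$
Hence the $\chi^2$ divergence of $\frac1S\sum_j\mathbb P_j$ from $\mathbb P_0$ is at most $0.01$, and their total variation distance is at most $0.05$. Any value estimator therefore has expected error at least $\Gamma/3$ under some hypothesis.

The events $A_j=\{|\hat\phi-2j|<1\}$ are disjoint. By Cauchy–Schwarz,
$$
\frac1S\sum_j\mathbb P_j(A_j)\le\frac1S\sum_j\sqrt{\tfrac S{100}\,\mathbb P_0(A_j)}\le0.1.
$$
The expected excess risk is thus at least $0.9\Gamma$ under some hypothesis.

### B.2 The resolution terms

We need two priors on a risk that give different costs but nearly identical data.

**Lemma 4.** *There are real random variables $Y_+,Y_-$, depending only on $p$, with finite moments of order $2p$ and with $a_\pm=\mathbb E[\max(Y_\pm,0)^p]$ satisfying $a_+>a_->0$. They have the following property. For $w>0$, draw $N$ signs that are conditionally independent with mean $\sin(Y_\pm/w)$. The two resulting laws are within total variation distance $e^{-w^2/(2N)}$, and they coincide if $w>N$.*

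*Proof.* Fix an integer $l>2p+1$. Rotating the contour to the positive imaginary axis gives
$$
\int_0^\infty\frac{y^pe^{\mathrm iy}}{(y+\mathrm i)^l}\,dy=\mathrm i^{\,p+1-l}\int_0^\infty\frac{x^pe^{-x}}{(1+x)^l}\,dx\ne0.
$$
We can thus choose a complex multiple $\omega$ of $e^{\mathrm iy}(y+\mathrm i)^{-l}$ with $\int_{\mathbb R}|\omega|=1$ and $\int_0^\infty y^p\omega>0$. Closing the contour in the upper half-plane shows that $\int_{\mathbb R}\omega=0$. Let $Y_\pm$ have the densities $|\omega|\pm\operatorname{Re}\omega$, which are positive almost everywhere. The moment claims follow.

For a test $g:\{\pm1\}^N\to[-1,1]$, let
$$
G(z)=\sum_vg(v)\prod_n\frac{1+v_nz}2,\qquad\text{so that}\qquad |G(z)|\le\Big(\frac{|1+z|+|1-z|}2\Big)^N.
$$
By (5) with $x=\pm1$, we have $|G(\sin((y+\mathrm ib)/w))|\le\cosh^N(b/w)$. Also, $|\omega(y+\mathrm ib)|\le e^{-b}|\omega(y)|$ for $b\ge0$. Shifting the contour upward by $b$ bounds the total variation distance by
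$$
\sup_g\Big|\int_{\mathbb R}G(\sin(y/w))\,\omega(y)\,dy\Big|\le e^{-b}\cosh^N(b/w).
$$
Taking $b=w^2/N$ and using $\cosh x\le e^{x^2/2}$ gives the first bound. If $w>N$, the right side tends to zero as $b\to\infty$. ∎

**Construction.** Let $C_1\ge2$ and $C_2\ge2$ be large constants depending on $p$. If $m<C_2d$, then $\tau\sqrt{d/(mN)}\ge cN^{-p/2}$, and Appendix B.1 already proves (i) and (ii). Otherwise, set
$$
k=\lfloor d\rfloor,\qquad n=\lfloor m/(2k)\rfloor,\qquad w=C_1\min\big\{N,\sqrt{N\log(e+m/k)}\big\}.
$$

Features lie in $\{1,\dots,k\}$, and $f_\theta(j)=\theta_j$ for $\theta\in[0,1]^k$. Losses first clip predictions to $[0,1]$, so every predictor is equivalent to some $f_\theta$. For each $j$, we create $2n$ constraints whose feature is always $j$:

- $n$ of them have loss $\theta_jy$, where $y$ is a sign with mean $\mu_i$;
- $n$ of them have the deterministic loss $(1-\theta_j)/w$.

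All remaining losses, including $\ell_0$, are zero. The problem is convex and satisfies Assumption 3.

Draw independent uniform signs $\varsigma_1,\dots,\varsigma_k$. In group $j$, draw the $\mu_i$ independently from the law of $\sin(Y_{\varsigma_j}/w)$. Let $T_j$ be the average of $(w\mu_i)_+^p$ over these $n$ means. Define
$$
V(a)=\min_{x\in[0,1]}\{ax^p+(1-x)^p\},\qquad F_a(x)=ax^p+(1-x)^p-V(a).
$$
Any learned $\hat\theta$ then satisfies
$$
J(\hat\theta)-\mathsf P^\star=\frac{\alpha nk}{mw^p}\,\Phi,\qquad \Phi=\frac1k\sum_jF_{T_j}(\hat\theta_j). \tag{13}
$$

**Average error.** For $a>0$, the only zero of $F_a$ is $1/(1+a^{1/(p-1)})$. By compactness, $F_{a_+}+F_{a_-}\ge c_0$ on $[0,1]$ for some $c_0>0$ depending only on $p$. Also, $|F_a-F_{a'}|\le|a-a'|$ and $0\le F_a\le1+a$.

By Lemma 4, the laws of the data in group $j$ under the two signs are within total variation distance $n(e+m/k)^{-2}\le1/2$. The other data are independent of this group and its sign. Hence
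$$
\mathbb E\,F_{a_{\varsigma_j}}(\hat\theta_j)\ge c_0/4.
$$
We have $|w\sin(y/w)|\le|y|$ and $w\ge C_1$. Dominated convergence and a variance bound thus give $\mathbb E|T_j-a_{\varsigma_j}|\le c_0/8$ for large $C_1,C_2$. It follows that $\mathbb E\Phi\ge c_0/8$. Moreover, $\mathbb E\Phi^2\le C$, with $C$ independent of $C_1,C_2$.

**Restriction to $\mathcal P_\tau$.** Since $\lambda_i^\star=\frac{\alpha p}m(u_i^\star)^{p-1}$ and $w\ge C_1\sqrt N$,
$$
\mathbb E\|\lambda^\star\|_2^2\le C\alpha^2w^{2-2p}/m\le CC_1^{2-2p}\,\tau^2\alpha^2/m.
$$
By Markov's inequality, the random problem lies outside $\mathcal P_\tau$ with probability at most $CC_1^{2-2p}$. By Cauchy–Schwarz, this event contributes at most $c_0/16$ to $\mathbb E\Phi$ for large $C_1$. Since $nk/m\ge1/4$, (13) shows that some problem in $\mathcal P_\tau$ has expected excess risk at least $c\alpha w^{-p}$. Together with Appendix B.1, this proves (i).

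For (ii), repeat the construction with $k=1$, so that $\mathsf P^\star=\frac{\alpha n}{mw^p}V(T_1)$. Divide the estimator by this prefactor and clip it to $[0,1]$. The function $V$ is strictly increasing, $1$-Lipschitz and $[0,1]$-valued. Hence $|x-V(a)|$ has all three properties of $F_a(x)$ used above, and the same argument applies.

### B.3 The empirical dual

Take a single predictor and $\ell_0=0$. Choosing $\lambda=\nabla H(\hat R)$ and using weak duality shows that $\hat{\mathsf D}^\star=H(\hat R)$. Let the labels be uniform signs, and let $\bar y$ be an average of $N$ of them.

For $p\le2$, take $\ell_i=y$. Then $\mathsf P^\star=0$, and Khintchine's inequality gives
$$
\mathbb E\hat{\mathsf D}^\star=\tfrac\alpha2\,\mathbb E|\bar y|^p\ge c\alpha N^{-p/2}.
$$
For $p>2$, take $\ell_i=(1+y)/2$. Jensen's inequality gives
$$
\mathbb E\hat{\mathsf D}^\star-\mathsf P^\star\ge\alpha2^{-p}\big[(1+1/N)^{p/2}-1\big]\ge\alpha2^{-p}/N.
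$$
This proves (iii). ∎

## Appendix C. Proofs from the Main Text

### C.1 Proposition 1

At $(\phi^\star,u^\star)$, the expression in Assumption 2 is at most $\mathsf P^\star$, so this pair attains the infimum. Thus $u^\star$ minimizes $h(u)-\lambda^{\star\top}u$ over $u\succeq0$. If $u_i^\star>0$, this gives $\lambda_i^\star=\frac\alpha m\psi_i'(u_i^\star)$. If $u_i^\star=0$, it gives $0\le\lambda_i^\star\le\frac\alpha m\psi_i'(0)=0$. Hence $\lambda^\star=\nabla H(u^\star)$.

Evaluating the same expression at $(\phi,u^\star)$ gives $B(\phi)\le J(\phi)-\mathsf P^\star$.

Next, write $B(\phi)=\frac\alpha m\sum_ib_i(R_i(\phi))$, where
$$
b_i(x)=\psi_i(x)-\psi_i(u_i^\star)-\psi_i'(u_i^\star)(x-u_i^\star)\ge0.
$$
For $|x|\le1$ and $a\in[0,1]$, a step of length $a$ against the derivative gives $0\le b_i(x)-a|b_i'(x)|+C'a^r$. Enlarge $C'$ so that $|b_i'|\le2C'$, and take $a=(|b_i'(x)|/(2C'))^{1/(r-1)}$. This yields $|b_i'(x)|\le Cb_i(x)^{1-1/r}$. To finish, square this bound, average over $i$, and apply Jensen's inequality with exponent $2-2/r\le1$. ∎

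### C.2 Proposition 2

Choosing $\lambda=\lambda^\star$ in the empirical dual gives
$$
\hat{\mathsf D}^\star\ge\mathsf P^\star-\sup_\theta|\varepsilon_0|-\sup_\theta|\lambda^{\star\top}\varepsilon|.
$$
Lemma 3 then proves the lower bounds.

By weak duality, $\hat{\mathsf D}^\star\le\hat R_0(\theta^\dagger)+H(\hat R(\theta^\dagger))$. At the fixed point $\theta^\dagger$, Hoeffding's inequality gives $\varepsilon_0\le\sqrt{2t/N_0}$ and $\varepsilon\preceq\zeta\mathbf 1$ with probability at least $1-2e^{-t}$. Monotonicity of $h$ proves the first upper bound.

Under Assumption 4, we instead use, at $\theta^\dagger$,
$$
H(\hat R)\le H(R)+\lambda^{\star\top}\varepsilon+X+\frac{C\alpha}m\sum_i|\varepsilon_i|^r.
$$
Now (2) follows from (1), Lemma 3, and the bounds (9) and (11) with $y=t$, since $B(\theta^\dagger)\le\mathcal A$. ∎

### C.3 Corollary 1

Integrating Theorem 1 over $t$ bounds the expected errors by $C\mathcal E$. It remains to show that $\mathcal E\le C\mathcal R$. Distinguishing $\kappa\le N^{4p}$ from $\kappa>N^{4p}$ gives
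$$
N^{-r/2}\sqrt\rho=N^{(1-r)/2}\sqrt{\frac{\log(e\kappa)}\kappa}\le CN^{(1-r)/2}\sqrt{\frac{\log(eN)}\kappa}+CN^{-p}. \tag{14}
$$
If $m\ge d\log^2(eN)$, then $\log(e\kappa)\le2\sqrt{m/d}$. In that case,
$$
\rho\le2\sqrt{d/m}\le2,\qquad K\ge c\log(e+m/d). \tag{15}
$$

**Case (a).** The right side of (14) is at most $C(\kappa^{-1/2}+N^{-p})$. Also, $(\rho/N)^{r/2}=(\log(e\kappa)/\kappa)^{r/2}\le C\kappa^{-1/2}$. If $m\ge d\log^2(eN)$, then (15) handles the term $(NK)^{-p/2}$. Otherwise,
$$
(NK)^{-p/2}\le N^{-p/2}\le\frac C{\sqrt N\log(eN)}\le C\kappa^{-1/2}.
$$

**Case (b).** Here (15) handles $(NK)^{-p/2}$ and gives $\rho^{r/2}\le C\sqrt\rho$. For $p\le2$, we conclude using $\sqrt\rho\le CK^{-p/2}$. For $p>2$, we conclude using (14) and the condition on $\tau$.

Theorem 2 supplies the matching lower bounds, since $\mathcal R'\ge c\mathcal R$ when $d\le\sqrt m$. ∎
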